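# A SHORT PROOF OF HALL'S THEOREM ON LIKELIHOOD CROSS-VALIDATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall (1987) expanded the likelihood cross-validation criterion of a kernel density estimator, uniformly over windows $n^{-1+\varepsilon}\le h\le n^{-\varepsilon}$. His theorem concerns compactly supported densities with power-law behaviour at the endpoints, and kernels that are either of exponential-power form or suitably regular with at least exponential tails. We give a short, complete proof under the same or weaker assumptions, and obtain a polynomial rate for the remainder. The logarithm of the kernel sum is split into its positive and negative parts. The negative part is governed by nearest-neighbour distances, and the positive part is controlled by computing the effect of one additional observation. The only non-elementary tool is Rosenthal's inequality for martingales. The same estimates yield Hall's companion expansions of raw Kullback–Leibler loss and of the variance component of expected loss.

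## 1. Introduction and discussion

Our aim is to simplify the proof of the central result of Hall [7], his Theorem 2.3, which identifies the random fluctuations of the likelihood cross-validation criterion. This section sets out the problem and the method.

**1.1. *The criterion and the loss.*** Let $X,X_1,\dots,X_n$ be independent with density $f$. For a kernel $K$ and window $h$, put

$$\hat f(x)\equiv(nh)^{-1}\sum_{i=1}^nK\{(x-X_i)/h\},\qquad \mu(x)\equiv E\hat f(x),$$

and let $\hat f_i$ be the same estimator computed from the $n-1$ observations other than $X_i$. Likelihood cross-validation selects the maximiser of

$$CV(h)\equiv n^{-1}\sum_{i=1}^n\log\hat f_i(X_i).$$

Its target is the raw loss $L_n(h)\equiv\int f\log(f/\hat f)$, or the expected loss $l_n(h)\equiv EL_n(h)=V+B$. The variance and bias components

$$V\equiv\int f\,E\log(\mu/\hat f),\qquad B\equiv\int f\log(f/\mu)$$

are nonnegative. For the densities and kernels specified in Section 2, Hall showed that $CV-E(CV)$ consists of a term free of $h$, at most two tail-effect terms built from nearest-neighbour distances, and a uniformly negligible remainder.

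**1.2. *Method of proof.*** The argument in [7] expands the logarithm and divides the problem into seven terms. Five of these are treated by appeal to the Komlós–Major–Tusnády approximation and the method of an earlier paper, with the details omitted. The other two require a series of lemmas, including bounds, uniform in $h$, on the observations at which $\hat f_i$ is unusually small.

We write $\hat f_i(X_i)$ as a deterministic multiple of a kernel sum $S_i$, which may be thought of as the number of neighbours of $X_i$, and use only two terms:

$$\log S_i=\log^+S_i-\log^-S_i,\qquad \log^\pm t\equiv\max(\pm\log t,0).$$

The negative part equals the tail-effect term up to an error bounded by a monotone function of $h$, so uniformity is immediate. The positive part is a Lipschitz function of $S_i$, so small values of the estimator cause no difficulty. It is handled by a single moment bound, resting on the fact that a new observation increases the sum of the existing terms $\log^+S_i$ by approximately 1. The proof needs no strong approximation and no analysis of quadratic or cubic terms.

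**1.3. *Related work.*** The closest work is [7] itself, and we know of no other proof of its theorem. We take several ideas from it: comparing $-\log\hat f$ with a power of the nearest-neighbour distance, adding a term of order $(nh)^{-1}$ to $\mu$, bounding the second moment of a log-ratio by means of $B$, and passing to a lattice of windows. Our Lemma 2.5 is a version of elementary estimates found there. Everything we use from [7] is proved below.

Controlling a statistic by the effect of one observation goes back to Efron and Stein [5]; see [1] for higher moments. Our Lemma 2.7 is a routine inequality of this type. Such inequalities have been applied to kernel-based entropy estimators by Han, Jiao, Weissman and Wu [9], and to the leave-one-out nearest-neighbour entropy estimator by Devroye and Györfi [4]. Other aspects of likelihood cross-validation and related entropy estimators are studied in [3], [6], [8] and [10]. The optimality theorem of [11] requires a growing validation sample and so excludes the leave-one-out criterion.

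Section 2 states and proves the main theorem and two companion results. We do not treat Hall's expansion of $B$, his limit law for the tail-effect terms, or densities with unbounded support.

## 2. Densities with compact support

Throughout we assume that, for some $a>0$ and $\alpha_1,\alpha_2\ge0$,

$$\begin{gathered}f\text{ vanishes outside }(0,a),\text{ and }f(x)/x^{\alpha_1}\text{ and }f(a-x)/x^{\alpha_2}\\ \text{are bounded away from zero and infinity on }0<x\le a/2.\end{gathered}\tag{2.1}$$

The kernel is bounded, integrates to one and, for some $A_1,A_2>0$ and all $z$, satisfies either

$$K(z)=A_2\exp(-A_1|z|^\kappa)\quad\text{with }\kappa>1,\tag{2.2}$$

or

$$K(z)\ge A_2\exp(-A_1|z|),\quad\text{in which case we set }\kappa=1.\tag{2.3}$$

Put $\alpha\equiv\max(\alpha_1,\alpha_2)$, $I_1\equiv(0,a/2]$ and $I_2\equiv(a/2,a)$. The endpoints that produce tail effects are indexed by $\mathscr A\equiv\{j:\alpha_j(\kappa-1)>1\}$. Fix $0<\varepsilon\le\frac12$ and define

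$$H_n\equiv[n^{-1+\varepsilon},n^{-\varepsilon}],\qquad \tau_j\equiv n^{-1-\kappa/(\alpha_j+1)}h^{-\kappa},\qquad J_0\equiv(nh)^{-1}+B.$$

**2.1. *Likelihood cross-validation.*** The main theorem requires one more condition:

$$K\text{ is Hölder continuous and }\sup_z|z|^\alpha K(z)<\infty.\tag{2.4}$$

Let $T_i\equiv\min_{l\ne i}|X_i-X_l|$, and define

$$Q(n)\equiv n^{-1}\sum_{i=1}^n\{\log f(X_i)-E\log f(X_i)\},$$

$$W_{nj}\equiv n^{\kappa/(\alpha_j+1)}\sum_{i=1}^n\big[T_i^\kappa\mathbf 1(X_i\in I_j)-E\{T_i^\kappa\mathbf 1(X_i\in I_j)\}\big].$$

**THEOREM 2.1.** *Assume* (2.1), *either* (2.2) *or* (2.3), *and* (2.4). *Then*

$$CV(h)-E\{CV(h)\}=Q(n)-A_1\sum_{j\in\mathscr A}\tau_jW_{nj}+R_1(n,h),$$

*where $E\sup_{h\in H_n}|R_1|/J_0=O(n^{-\eta})$ for some $\eta>0$.*

**REMARK 2.1.** This contains Theorem 2.3 of [7], which asserts that $\sup_{H_n}|R_1|/J\to0$ in probability for the larger quantity $J\equiv J_0+\sum_{j=1}^2(\tau_j+h^{\alpha_j+1})$. Hall's hypotheses imply (2.4). Under (2.2) this is clear. Under (2.3) he assumes that $K$ is Hölder continuous and of bounded variation, with $\int|z|^{1+\alpha}\{K(z)\,dz+|dK(z)|\}<\infty$. Such a $K$ is bounded and tends to zero at $\pm\infty$, so that $|z|^{1+\alpha}K(z)\le\int|t|^{1+\alpha}|dK(t)|$.

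**2.2. *Raw loss.*** Let $T(x)\equiv\min_i|x-X_i|$ and $\tilde D_j\equiv A_1n^{1+\kappa/(\alpha_j+1)}\int_{I_j}T^\kappa f$.

**THEOREM 2.2.** *Under the conditions of Theorem* 2.1,

$$L_n(h)-l_n(h)=\sum_{j\in\mathscr A}\tau_j(\tilde D_j-E\tilde D_j)+R_2(n,h),$$

*where $E\sup_{h\in H_n}|R_2|/J_0=O(n^{-\eta})$ for some $\eta>0$.*

**2.3. *Variance component and asymptotic optimality.*** To identify constants, suppose also that for some $c_1,c_2>0$,

$$f\text{ is continuous a.e.,}\qquad f(x)\sim c_1x^{\alpha_1}\text{ and }f(a-x)\sim c_2x^{\alpha_2}\text{ as }x\downarrow0.\tag{2.5}$$

For $j\in\mathscr A$ put

$$\Gamma_j(t,y)\equiv c_j\int_{\max(0,y-t)}^{y+t}z^{\alpha_j}dz,\qquad D_j\equiv A_1c_j\int_0^\infty\!\!\int_0^\infty\kappa t^{\kappa-1}e^{-\Gamma_j(t,y)}y^{\alpha_j}\,dt\,dy.$$

Integration by parts and the substitution $x=\Gamma_j(t,y)$ turn this into the constant of [7, (2.5)].

**THEOREM 2.3.** *Assume* (2.1), (2.5) *and either* (2.2) *or* (2.3). *Let $h\to0$ and $nh\to\infty$, with $(\log n)^{\alpha_j}/(nh)\to0$ for any $j$ such that $\alpha_j(\kappa-1)=1$. Then $E\tilde D_j\to D_j<\infty$ for $j\in\mathscr A$, and*

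$$V=\frac a{2nh}\int K^2+\sum_{j\in\mathscr A}D_j\tau_j+o\Big\{(nh)^{-1}+\sum_{j\in\mathscr A}\tau_j\Big\}.$$

**REMARK 2.2.** This gives Theorem 2.1 of [7]. It also allows $E\tilde D_j$ to be replaced by $D_j$ in our Theorem 2.2, at a cost of $o(\tau_j)$. That yields Theorem 2.5 of [7], whose constants $D_j$ are defined under (2.5).

**COROLLARY 2.4.** *Assume the conditions of Theorem* 2.1, *together with* (2.5) *and $\alpha(\kappa-1)\le1$. If $\hat h$ maximises $CV$ over $H_n$, then $L_n(\hat h)/\inf_{H_n}L_n$ and $l_n(\hat h)/\inf_{H_n}l_n$ tend to* 1 *in probability.*

**2.4. *Proofs.*** We take $n$ large and write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Positive constants $C$ may depend on $f,K,\varepsilon,q$, but not on $n,h,x,y$.

**PROOF OF THEOREM 2.1.** Let $(A_0,\beta)$ equal $(A_2,\kappa)$ under (2.2), and $(A_2e^{-A_1},\,1+(\alpha+1)^{-1})$ under (2.3). Then $\beta>1$ and, since $|z|\le1+|z|^\beta$,

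$$k(x,y)\equiv A_0^{-1}K\{(x-y)/h\}\ge\exp(-A_1|x-y|^\beta/h^\beta),$$

with equality under (2.2). Put $S(x)\equiv\sum_{i\le n}k(x,X_i)$ and $u(x)\equiv A_1\{T(x)/h\}^\beta$. The nearest observation alone gives $S\ge e^{-u}$, so

$$0\le\log^-S(x)\le u(x).\tag{2.6}$$

For $x\in I_j$ define $\rho(x)\equiv\log^-S(x)-u(x)\mathbf 1(j\in\mathscr A)$. Let $S_i$ and $\rho_i$ be the values of $S$ and $\rho$ at $X_i$, computed from the sample without $X_i$. Finally, put

$$\lambda\equiv(n-1)h/A_0,\qquad Z\equiv\sum_{i=1}^n\big[\log^+S_i-\log\{\lambda f(X_i)\}\big].$$

We have $\hat f_i(X_i)=S_i/\lambda$, and $\beta=\kappa$ whenever $\mathscr A$ is nonempty. Hence

$$n\,CV(h)=\sum_i\log f(X_i)-A_1h^{-\kappa}\sum_{j\in\mathscr A}\sum_iT_i^\kappa\mathbf 1(X_i\in I_j)+Z-\sum_i\rho_i,$$

and therefore

$$R_1=n^{-1}(Z-EZ)-n^{-1}\sum_i(\rho_i-E\rho_i).\tag{2.7}$$

Lemma 2.6 deals with the second term and Lemma 2.8 with the first. We start by recording what is needed from (2.1).

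**LEMMA 2.5.** *For $x,y\in(0,a)$, $h\le a$ and fixed $p>1$,*

$$f(y)\le C(1+|x-y|/h)^\alpha\mu(x),\qquad E\{nT(x)\}^p\le Cf(x)^{-p}.\tag{2.8}$$

*In particular $f\le C\mu$. Moreover, $\int_{I_j}fE(nT)^p$ is $O(1)$ if $\alpha_j(p-1)<1$, and $O(\log n)$ if $\alpha_j(p-1)=1$.*

**PROOF.** By reflection it suffices to consider $x\in I_1$. Since $f(y)\ge y^{\alpha_1}/C$ on $(0,3a/4]$, for $0<t\le a$ we have

$$P(|X-x|\le t)\ge\int_x^{x+t/4}f\ge t(x+t)^{\alpha_1}/C.$$

Take $t=h$. As $K$ is bounded away from zero on $[-1,1]$, we get $\mu(x)\ge(x+h)^{\alpha_1}/C$. The first inequality in (2.8) follows, because $f(y)\le Cy^{\alpha_1}$ and $y\le(x+h)(1+|x-y|/h)$.

Since $T\le a$, the same display gives, for all $t>0$,

$$P\{T(x)>t\}\le\exp\{-nt(x+t)^{\alpha_1}/C\}.\tag{2.9}$$

Integrate against $pt^{p-1}dt$, bounding $x+t$ below first by $x$ and then by $t$. With $\sigma\equiv n^{-1/(\alpha_1+1)}$, this yields $E\{nT(x)\}^p\le C(x\vee\sigma)^{-\alpha_1p}$, which proves the second inequality. It also gives $fE(nT)^p\le C(x\vee\sigma)^{-\alpha_1(p-1)}$, and integration over $I_1$ finishes the proof. □

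**LEMMA 2.6.** *For some $\eta>0$, both $\int fE\sup_{H_n}(nh|\rho|)$ and $E\sup_{H_n}(nh|\rho_i|)$ are $O(n^{-\eta})$.*

**PROOF.** Let $x\in I_j$ and $p\equiv\min(\beta,1+\alpha_j^{-1})>1$, where $0^{-1}=\infty$. If $j\notin\mathscr A$, then $p=\beta$ and $|\rho|\le u$ by (2.6). If $j\in\mathscr A$, then (2.2) holds, so $e^{-u}\le S\le ne^{-u}$ and $|\rho|\le\min(u,\log n)$. In both cases $|\rho|\le u^{p/\beta}\log n$. Thus for all $h\in H_n$,

$$nh|\rho|\le C(nh)^{1-p}(nT)^p\log n\le Cn^{-\varepsilon(p-1)}(nT)^p\log n.$$

The right side is free of $h$, and Lemma 2.5 gives the first assertion. For the second, condition on $X_i$ and apply the same bound to the other $n-1$ observations. □

We now quote our one external tool, Rosenthal's inequality for martingales [2, Section 21]. If $d_1,\dots,d_n$ are martingale differences for a filtration $(\mathscr F_i)$ and $q\ge2$, then

$$\Big\|\sum d_i\Big\|_q\le C_q\Big\{\Big\|\sum E(d_i^2\mid\mathscr F_{i-1})\Big\|_{q/2}^{1/2}+\Big(\sum E|d_i|^q\Big)^{1/q}\Big\},\tag{2.10}$$

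where $C_q$ depends only on $q$. In particular, a sum $G$ of independent variables with values in $[0,\gamma]$ satisfies

$$\|G-EG\|_q\le C\{(\gamma EG)^{1/2}+\gamma\},\tag{2.11}$$

since the two sums on the right of (2.10) are then at most $\gamma EG$ and $\gamma^{q-2}\cdot\gamma EG$.

**LEMMA 2.7.** *Let $q\ge2$ and let $Y\in L^q$ be a symmetric function of $X_1,\dots,X_n$. Suppose $Y=Y'+\Delta(X_n)$, where $Y'$ and the random function $\Delta(\cdot)$ depend only on $X_1,\dots,X_{n-1}$. If $\|\Delta(y)\|_q\le b(y)$ for each $y\in(0,a)$, then*

$$\|Y-EY\|_q\le C\{n^{1/2}\|b(X)\|_2+n^{1/q}\|b(X)\|_q\}.$$

**PROOF.** By symmetry there is a corresponding decomposition $Y=Y_i'+\Delta_i(X_i)$ for every $i$. Let $\mathscr F_i$ be generated by $X_1,\dots,X_i$, and put $d_i\equiv E(Y\mid\mathscr F_i)-E(Y\mid\mathscr F_{i-1})$. Since $Y_i'$ does not involve $X_i$, we may replace $Y$ by $\Delta_i(X_i)$ in this definition. Hence $\|d_i\|_q\le2\|b(X)\|_q$, and

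$$E(d_i^2\mid\mathscr F_{i-1})\le\int E\{\Delta_i(y)^2\mid\mathscr F_{i-1}\}f(y)\,dy.$$

By Minkowski's inequality the right side has $L^{q/2}$ norm at most $\int b^2f$. Apply (2.10). □

**LEMMA 2.8.** *For every $q\ge2$ and $h\in H_n$, we have $\|Z-EZ\|_q\le Cn^{2/q}(nJ_0)^{1/2}$.*

**PROOF.** Put $S'(x)\equiv\sum_{i<n}k(x,X_i)$, which has mean $\lambda\mu(x)$, and define the functions

$$M\equiv1+\lambda\mu,\qquad r\equiv\lambda f/M,\qquad \delta\equiv(1+\lambda f)^{-1/2},\qquad w\equiv1+|S'-M|/M^{1/2}.$$

Lemma 2.5 gives $r\le C$ and $M^{-1/2}\le C\delta$. By (2.11), every moment of $w(x)$ is bounded. Conditioning on $X_i$ shows that the same holds for $w(X_i)$, since one summand changes $w$ by a bounded amount.

*Effect of one observation.* For $M\ge1$, $t\ge0$ and $\omega\equiv1+|t-M|/M^{1/2}$,

$$|\log^+t-\log M|\le8\omega^3M^{-1/2},\qquad |t^{-1}\mathbf 1(t>1)-M^{-1}|\le8\omega^3M^{-3/2}.\tag{2.12}$$

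Indeed, if $t>\max(1,M/2)$, the left sides are at most $2|t-M|/M$ and $2|t-M|/M^2$. Otherwise they are at most $\log M$ and $1$, while $2\omega\ge M^{1/2}$.

Let $S_i'\equiv S'(X_i)-k(X_i,X_i)$ and $Z'\equiv1+\sum_{i<n}[\log^+S_i'-\log\{\lambda f(X_i)\}]$. Then $Z=Z'+\Delta(X_n)$, where

$$\Delta(y)=\log^+S'(y)-\log\{\lambda f(y)\}+\sum_{i<n}\int_{S_i'}^{S_i'+k(X_i,y)}\frac{\mathbf 1(t>1)}t\,dt-1.$$

In the $i$th integral, $|t-S'(X_i)|\le C$. So with $G_\nu(y)\equiv\sum_{i<n}k(X_i,y)M(X_i)^{-\nu}$, (2.12) gives

$$|\Delta(y)|\le|\log r(y)|+Cw(y)^3\delta(y)+|G_1(y)-1|+CG_{3/2}(y)\max_{i<n}w(X_i)^3.\tag{2.13}$$

Each $G_\nu(y)$, for $\nu=1,\frac32$, is a sum of independent nonnegative variables. Writing $\Pi\psi(y)\equiv h^{-1}\int K\{(x-y)/h\}\psi(x)\,dx$, we have

$$EG_\nu=\Pi(rM^{1-\nu})\le C.$$

By (2.4) and (2.8), $k(x,y)\{1+\lambda f(y)\}\le CM(x)$, so the summands are at most $C\delta(y)^2$. Thus (2.11) gives $\|G_\nu(y)-EG_\nu(y)\|_{2q}\le C\delta(y)$. Bounding a maximum by a sum gives $\|\max_iw(X_i)^3\|_{2q}\le Cn^{1/(2q)}$. Using Cauchy–Schwarz on the last term of (2.13), we conclude that

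$$\|\Delta(y)\|_q\le Cn^{1/q}b(y),\qquad b\equiv|\log r|+|\Pi(r-1)|+\Pi(rM^{-1/2})+\delta.\tag{2.14}$$

*Bounds for $b$.* Since $f/C\le r\le C$, we have $b\le C+|\log f|$, and so $\|b(X)\|_q\le C$.

Jensen's inequality gives $\int(\Pi\psi)^2f\le\int\Pi(\psi^2)f=\int\psi^2\mu$. Therefore

$$\tfrac14\int b^2f\le\int f\log^2r+\int(r-1)^2\mu+\int r^2\mu/M+\int\delta^2f.$$

The last two integrands are at most $C/\lambda$ and vanish outside $(0,a)$. For the first two, let $\xi\equiv\mu+\lambda^{-1}\mathbf 1_{(0,a)}$, so that $f=r\xi$ and $\mu\le\xi$. For bounded $r\ge0$,

$$r\log^2r+(r-1)^2\le C(r\log r-r+1),$$

because both sides are continuous and positive apart from a double zero at $r=1$. The first two integrals thus total at most

$$C\int(r\log r-r+1)\xi=C\Big\{\int f\log(f/\xi)+a/\lambda\Big\}\le C(B+a/\lambda).$$

Hence $\|b(X)\|_2^2\le CJ_0$. The lemma follows from (2.14), Lemma 2.7 and the fact that $nJ_0\ge1$. □

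It remains to take the supremum over $h$. Let $s$ be the Hölder exponent of $K$. Divide $H_n$ into $O(n^{1+2/s})$ intervals, on each of which $1/h$ varies by at most $n^{-2/s}$. On such an interval $k(x,y)$ varies by at most $Cn^{-2}$ for $x,y\in(0,a)$. Since $\log^+$ is Lipschitz and centring removes $\log\lambda$, the variable $Z-EZ$ varies by at most $C$.

In each interval choose a window at which $J_0$ is at most twice its infimum on that interval. Apply Lemma 2.8 at these windows and sum the $q$th moments. As $nJ_0\ge h^{-1}\ge n^\varepsilon$,

$$E\sup_{H_n}\frac{|Z-EZ|}{nJ_0}\le Cn^{-\varepsilon}+Cn^{(3+2/s)/q-\varepsilon/2}.\tag{2.15}$$

For large $q$ both exponents are negative. Since $1/J_0\le nh$, Theorem 2.1 follows from (2.7), (2.15) and Lemma 2.6. □

**PROOF OF THEOREM 2.2.** Put $\tilde Z\equiv(n-1)\int f\log^+S$. Up to a nonrandom term,

$$L_n(h)=\sum_{j\in\mathscr A}\tau_j\tilde D_j+\int f\rho-(n-1)^{-1}\tilde Z.$$

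Lemma 2.6 handles $\int f\rho$. Write $\tilde Z=1+(n-1)\int f\log^+S'+\tilde\Delta(X_n)$. The second inequality in (2.12) gives

$$|\tilde\Delta|\le|\Pi(r-1)|+C\,\Pi(w^3rM^{-1/2}),$$

so $\|\tilde\Delta(y)\|_q\le Cb(y)$ by Minkowski's inequality. Thus Lemma 2.8 holds for $\tilde Z$, and so does (2.15), by the same argument. □

**PROOF OF THEOREM 2.3.** We use Lemma 2.5, (2.6) and (2.11), none of which requires (2.4). Let $m\equiv ES=nh\mu/A_0$ and $v\equiv E\log(m/S)\ge0$, so that $V=\int fv$. We compare $V$ with $U\equiv\int fEu$.

*Evaluation of $U$.* If $j\notin\mathscr A$, Lemma 2.5 shows that $\int_{I_j}fEu$ is $O\{(nh)^{-\beta}\}$, or $O\{(nh)^{-1-1/\alpha_j}\log n\}$ when $\alpha_j(\kappa-1)=1$. By hypothesis both are $o\{(nh)^{-1}\}$.

If $j\in\mathscr A$, the integral equals $\tau_jE\tilde D_j$. Taking $j=1$, say, and $\sigma=n^{-1/(\alpha_1+1)}$,

$$E\tilde D_1=A_1\int_0^{a/(2\sigma)}\!\!\int_0^\infty\sigma^{-\alpha_1}f(\sigma y)\,\kappa t^{\kappa-1}P\{T(\sigma y)>\sigma t\}\,dt\,dy.$$

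By (2.5), $\sigma^{-\alpha_1}f(\sigma y)\to c_1y^{\alpha_1}$ and $nP(|X-\sigma y|\le\sigma t)\to\Gamma_1(t,y)$, so the probability in the integrand tends to $e^{-\Gamma_1(t,y)}$. By (2.9) the integrand is dominated by $Cy^{\alpha_1}t^{\kappa-1}\exp\{-t(y+t)^{\alpha_1}/C\}$. The integral of this over $t$ is at most $C(1\vee y)^{-\alpha_1(\kappa-1)}$, which is integrable in $y$. Hence $E\tilde D_1\to D_1<\infty$, and

$$U=\sum_{j\in\mathscr A}\{D_j+o(1)\}\tau_j+o\{(nh)^{-1}\}.\tag{2.16}$$

*Upper bound for $V$.* For $m\ge2$, $t\ge0$ and $z\equiv(t-m)/m^{1/2}$,

$$\big|m(\log m-\log^+t)+(t-m)-\tfrac12z^2\big|\le Cm^{-1/2}(|z|^3+z^4).$$

For $t\ge m/2$ this is Taylor's theorem. For $t<m/2$ the left side is at most $Cm^{3/2}$, while $z^4\ge m^2/16$. Put $t=S$ and use (2.11). Then $v_0\equiv\log m-E\log^+S$ satisfies

$$mv_0=\operatorname{var}(S)/(2m)+O(m^{-1/2})\qquad(m\ge2).$$

In particular $mv_0\le C$, and this bound is trivial for $m<2$. Since $nhf\le Cm$, we have $nhfv_0\le C$ on $(0,a)$.

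At a continuity point of $f$ in $(0,a)$, dominated convergence gives $m\sim nhf/A_0\to\infty$ and $\operatorname{var}(S)/m\to A_0^{-1}\int K^2$. Also, by (2.6) and (2.8),

$$0\le nhf(v-v_0)\le nhfEu\le C(nhf)^{1-\beta}.\tag{2.17}$$

Thus $nhfv\to\frac12\int K^2$ and $nhfEu\to0$ almost everywhere on $(0,a)$, while $nhf(v-Eu)\le C$. Fatou's lemma yields

$$\limsup nh(V-U)\le\tfrac12a\int K^2.\tag{2.18}$$

*Lower bound for $V$.* We claim that for each $0<\theta<1$,

$$\liminf nh\{V-(1-\theta)U\}\ge\tfrac12a\int K^2.\tag{2.19}$$

Under (2.3) we have $nhU\to0$, and the claim is Fatou's lemma for $nhfv\ge0$.

Under (2.2) it suffices, again by Fatou's lemma, to bound $nhf\{v-(1-\theta)Eu\}$ below by a constant. Where $nhf>1$, use $v\ge0$ and (2.17). Where $nhf\le1$, note that every $k(x,X_i)$ is at most $e^{-u}$, so

$$S\le e^{-(1-\theta)u}\sum_ik(x,X_i)^\theta.$$

By the first inequality in (2.8), the last sum has mean at most $C_\theta m$. Jensen's inequality now gives $v-(1-\theta)Eu\ge-\log C_\theta$, as required.

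Since $\theta$ is arbitrary, (2.16), (2.18) and (2.19) prove the theorem. □

**PROOF OF COROLLARY 2.4.** Here $\mathscr A$ is empty. Theorem 2.3 applies along every sequence of windows $h\in H_n$. Hence, uniformly on $H_n$, both $l_n$ and $l_{n-1}$ are asymptotic to $a(2nh)^{-1}\int K^2+B$, which is of exact order $J_0$. Since $E\{CV(h)\}=\int f\log f-l_{n-1}(h)$, Theorems 2.1 and 2.2 give

$$n^{-1}\sum_i\log f(X_i)-CV(h)=\{1+o_p(1)\}\,l_n(h),\qquad L_n(h)=\{1+o_p(1)\}\,l_n(h),$$

uniformly on $H_n$. The window $\hat h$ minimises the left side of the first relation, and both conclusions follow. □
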